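# On the Number of Local Topological Relations between Plane Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li showed that the 9-intersection relation between two bounded semi-algebraic plane regions, with $k$ and $l$ atoms, is determined by the $k\times l$ matrix of RCC8 relations between their atoms, and that no atom can be left out. This paper asks how far this matrix can be compressed.

For every $l\ge4$ we construct two regions, each with pairwise disjoint atoms, whose matrix has $16\binom l3+6l$ distinct rows. We prove that this is exactly the maximum for such regions, and that the maximum for all bounded semi-algebraic regions is $\Theta(l^3)$. Hence, when $k\ge l^4$, a worst-case matrix takes $3\log_2l+O(1)$ bits per row, instead of $3l$. When $l\le k\le l^3$, we show that $\Omega(k^{5/6}l^{1/2})$ bits are necessary and $O((kl)^{3/4}\log^2l)$ bits are sufficient. These last two bounds do not match. As by-products, we bound the number of bipartite string graphs by $2^{O(n^{3/2}\log^2n)}$ and obtain tight bounds on the number of hyperedges in intersection hypergraphs of pseudo-disks in general position.

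## 1. Introduction

Qualitative spatial reasoning describes a scene by a small vocabulary of relations. For topological information, the two standard vocabularies are the 9-Intersection Model [7] and RCC8 [16]. On simple regions, *i.e.* regions homeomorphic to a closed disk, they give the same eight relations DC, EC, PO, EQ, TPP, NTPP, TPPi and NTPPi.

A region with several pieces and holes is usually described through the simple regions it is built from [6, 17]. Li [14] gave this idea a general form by attaching to each bounded semi-algebraic region a set of simple regions, its *atoms*. If $A$ has $k$ atoms and $A'$ has $l$ atoms, the RCC8 relations between them form a $k\times l$ matrix, which we call the *local matrix*. Li proved that this matrix, together with the internal structure of the two regions, determines their 9-intersection relation, and that this fails if any atom is removed.

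So no row or column can be discarded in advance. This does not tell us how much information the matrix holds. Written out, it takes $3kl$ bits, and composition-based reasoning does not reduce this order of magnitude (see Section 6.1). The aim of this paper is to find out how far the topology of the plane does.

Our main result is an example, together with a proof that it is extremal. Call a region *scattered* if it is a union of finitely many pairwise disjoint simple regions. For $l\ge4$ and unrestricted $k$, the largest number of distinct rows in the local matrix of two scattered regions is exactly
$$16\binom l3+6l$$
(Theorems 1 and 2). For $l=10$ this is 1,980, whereas there are 59,049 rows over DC, EC and PO alone. Allowing holes, islands and touching faces does not change the cubic order (Theorem 3).

We then count the matrices. For scattered regions and fixed $l\ge3$, we determine their number up to a factor depending only on $l$ (Theorem 4). For all bounded semi-algebraic regions, we determine the order of the optimal encoding length when $k\ge l^3$, and bound it from both sides when $l\le k\le l^3$ (Theorem 5). For $k=l=n$ it lies between $\Omega(n^{4/3})$ and $O(n^{3/2}\log^2n)$. In this balanced case the lower bound already follows from Keszegh and Pálvölgyi [11], and our contribution is the upper bound.

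Section 2 fixes the notions we use. Section 3 constructs the example, and Section 4 proves its optimality. Section 5 counts local matrices. Section 6 discusses related works and derives the by-products, and Section 7 concludes.

## 2. Backgrounds

### 2.1. Regions, Atoms, and Local Matrices

In this paper a *region* is a nonempty bounded regular closed semi-algebraic subset of $\mathbb R^2$. We refer to [2] for semi-algebraic sets. A *component* of a region $A$ is a connected component of its interior or exterior. The closures of the bounded components are the *faces* and *holes* of $A$, and their union is its *envelope*.

By [14, Proposition 6], each face or hole is a simple region $d_0$ with the interiors of finitely many simple regions $d_1,\dots,d_s$ removed, where any two of the boundaries $\partial d_i$ share at most one point. The faces of the envelope are also simple regions. All these simple regions are the *atoms* of $A$. The atoms of a scattered region are just its disjoint pieces.

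**Definition 1.** Let $A$ and $A'$ have numbered atoms $a_1,\dots,a_k$ and $b_1,\dots,b_l$. Their *local matrix* has the RCC8 relation $M(a_i,b_j)$ in row $i$ and column $j$. We write $N(k,l)$ for the number of $k\times l$ local matrices, and $N_s(k,l)$ for the number of those arising from two scattered regions.

A row is *inner* if it has one entry TPP or NTPP and all its other entries are DC. There are $2l$ inner rows. The *trace* of a set on a family of sets is the subfamily that it meets. Logarithms are to base 2.

**Proposition 1.** *Let $A$ be a region with $k$ atoms.*

1. *Any two atoms are nested or have disjoint interiors.*
2. *The plane has a partition into at most $4k+1$ connected semi-algebraic sets, called the cells of $A$, such that the interior, boundary and exterior of each atom are unions of cells. The table of these unions can be encoded in $O(k\log(k+1))$ bits.*

*Proof.* See Appendix A. ∎

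### 2.2. Two Known Tools

We regard the plane as the sphere $S^2$ minus a point. The first tool is a standard consequence of semi-algebraic triangulation [2] and the classification of piecewise linear surfaces [15].

**Proposition 2.** *Finitely many pairwise disjoint semi-algebraic simple closed curves in $S^2$ can be mapped simultaneously to round circles by a semi-algebraic homeomorphism of $S^2$.*

A family of simple regions is a family of *pseudo-disks* if any two boundaries have at most two common points, and cross at each of them. The second tool is due to Kratochvíl and Ueckerdt.

**Proposition 3** ([13, Theorem 1]). *Let $D_1,\dots,D_k$ be pseudo-disks in the plane, and let $P_i\subset D_i$ be pairwise disjoint finite sets. Then there are pairwise disjoint curves $\gamma_i$ with $P_i\subset\gamma_i\subset D_i$.*

We call the points of $P_i$ the *terminals* of $D_i$.

## 3. Regions with Many Local Relations

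**Theorem 1.** *For every $l\ge4$ there are polygonal scattered regions $A$ and $A'$, where $A'$ has $l$ atoms, whose local matrix has $16\binom l3+6l$ distinct rows.*

To prove this theorem, we first show that disjoint atoms can imitate parabolas, although parabolas cross each other (Lemma 1). We then glue two such pictures to imitate all cubic polynomials (Lemma 2). We say that a pair of atoms *realizes* a real number if the pair is in relation PO, EC or DC according as the number is positive, zero or negative.

**Lemma 1.** *Let $f_1,\dots,f_k$ be distinct real polynomials whose pairwise differences have degree at most 2, and let $(x_1,y_1),\dots,(x_l,y_l)$ be distinct points. There are polygonal scattered regions, with atoms $a_i$ and $b_j$ respectively, such that $(a_i,b_j)$ realizes $f_i(x_j)-y_j$ for all $i,j$. Moreover:*

1. *any set of EC entries can be changed to DC without changing the other entries;*
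2. *if $x_1<\dots<x_l$, the atoms can be placed in a polygonal disk so that the $a_i$ avoid its boundary and each $b_j$ meets its boundary in one arc, in the order $1,\dots,l$.*

*Proof.* We may assume $k\ge2$, since extra atoms can be deleted afterwards.

*Step 1: pseudo-disks.* Let $\xi$ range over the distinct numbers among the $x_j$. For each $\xi$, choose a permutation $\tau_\xi$ of $\{1,\dots,k\}$ such that $f_i'(\xi)<f_{i'}'(\xi)$ implies $\tau_\xi(i)<\tau_\xi(i')$. Choose $\varepsilon>0$ so that $\varepsilon k^2$ is smaller than every positive difference among the numbers $f_i(\xi)$ and $y_j$.

Place *stations* $(\xi,t)$, $1\le t\le k$, around a circle in lexicographic order. The arc from $(\xi,1)$ to $(\xi,k)$ is the *zone* of $\xi$. Put
$$F_i(\xi,t)=f_i(\xi)-\varepsilon\,(t-\tau_\xi(i))^2-\varepsilon/4,$$
and interpolate linearly between consecutive stations all around the circle.

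We claim that for $i\ne i'$ the function $F_i-F_{i'}$ has at most two zeros and changes sign at each. Write $h=f_i-f_{i'}$. If $h(\xi)\ne0$, then $F_i-F_{i'}$ has the sign of $h(\xi)$ throughout the zone of $\xi$. If $h(\xi)=0$, then on this zone it equals
$$\varepsilon\,(\tau_\xi(i)-\tau_\xi(i'))\,(2t-\tau_\xi(i)-\tau_\xi(i')).$$
This is nonzero at both ends of the zone and changes sign once. If $h'(\xi)\neq0$, it does so in the same direction as $h$.

Suppose no $\xi$ is a double zero of $h$. Then the signs at the ends of the zones are signs of $h$ at an increasing sequence of points, so they change at most twice. If some $\xi$ is a double zero, then $h$ has one sign everywhere else, and again there are at most two changes. Closing the circle adds at most one change and makes the total even. This proves the claim.

The graphs of the $F_i$ lie on a cylinder. Map a sufficiently tall part of it piecewise linearly onto a polygonal annulus, with height increasing outwards. The graphs then bound pseudo-disks $D_1,\dots,D_k$, all containing the central hole of the annulus. We keep the words "height", "horizontal" and "vertical" from the cylinder.

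*Step 2: the atoms $a_i$.* Let the *spine* $s_j$ be the horizontal segment at height $y_j$ over the zone of $x_j$. Give each $D_i$ a terminal of its own in the central hole. Whenever $f_i(x_j)\ge y_j$, give it a further terminal over the station $(x_j,\tau_{x_j}(i))$:

- at height $y_j$, if $f_i(x_j)>y_j$;
- at height $y_j-\varepsilon/2$, if $f_i(x_j)=y_j$.

In the second case, let $v_{ij}$ be the vertical segment from this terminal up to $s_j$. All terminals are distinct and lie in their pseudo-disks. By the definition of $F_i$,

$(*)$ if $f_i(x_j)\le y_j$, then $D_i$ avoids $s_j$, all points vertically above $s_j$, and all segments $v_{i'j}$ with $i'\ne i$.

Apply Proposition 3. In a small neighbourhood of $\gamma_i$, choose a polygonal simple region $a_i$ that has its terminals in its interior and misses a prescribed non-terminal point of each spine. If the neighbourhoods are small enough, the $a_i$ are pairwise disjoint and $(*)$ holds for $a_i$ in place of $D_i$.

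*Step 3: the atoms $b_j$.* For each $i$ with $f_i(x_j)=y_j$, attach to $s_j$ a *tooth*, namely the part of $v_{ij}$ from $s_j$ down to its first point in $a_i$. The resulting combs are pairwise disjoint. Thicken them to disjoint polygonal simple regions $b_j$, tapering each tooth to a point at its tip.

If $f_i(x_j)<y_j$, then $a_i$ and $b_j$ are disjoint by $(*)$. If $f_i(x_j)=y_j$, they meet only at the tip of a tooth. If $f_i(x_j)>y_j$, a terminal on the spine is interior to both, and neither contains the other. So the required numbers are realized.

For (1), omit the corresponding teeth. For (2), join each spine to the outer boundary of the annulus by a vertical segment before thickening. The combs stay disjoint because the zones are distinct, and $(*)$ shows that no relation changes. ∎

**Lemma 2.** *Let $f_1,\dots,f_k$ be distinct cubics with leading coefficients $\pm1$. There are polygonal scattered regions such that $(a_i,b_j)$ realizes $f_i(j)$ for $1\le i\le k$ and $1\le j\le l$. Any number of atoms with prescribed inner rows can be added to the first region.*

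*Proof.* Two cubics with the same leading coefficient differ by a polynomial of degree at most 2. Apply Lemma 1(2), with the points $(j,0)$, once for leading coefficient $1$ and once for $-1$. Glue the two disks along their boundaries so that, for each $j$, the boundary arcs of the two copies of $b_j$ coincide. The copies merge into one simple region, and no relation changes.

The result is a piecewise linear sphere. Remove a small open triangle that avoids all atoms, and place the remaining disk in the plane. Near the seam, each $b_j$ is free of the $a_i$. Small disjoint triangles placed there give the inner rows. ∎

*Proof of Theorem 1.* We count the sign vectors at $1,\dots,l$ of nonzero polynomials of degree at most 3. Each of them comes from a cubic with leading coefficient $\pm1$, because we can multiply by a power of $x$ and by a positive constant.

Fix a set $Z$ of $z\le3$ zero positions, and divide by $\prod_{j\in Z}(x-j)$. At the other $l-z$ positions, the quotient can have exactly those sign sequences that change at most $3-z$ times. So the number of sign vectors with $z$ zeros is $2\binom lz\sum_{i\le3-z}\binom{l-z-1}{i}$. For $z=0,1,2,3$ this is, respectively,
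$$2\binom l3+2l,\qquad 6\binom l3+2l,\qquad 6\binom l3,\qquad 2\binom l3. \tag{1}$$
The sum is $16\binom l3+4l$. Take one cubic for each sign vector, apply Lemma 2, and add the $2l$ inner rows. ∎

The first three counts in (1) are also valid for $l=3$.

## 4. Counting the Rows of a Local Matrix

Section 4.1 shows that our example is exactly optimal among scattered regions. Section 4.2 shows that it is optimal up to a constant factor among all regions.

### 4.1. The Optimality Theorem

**Theorem 2.** *If $A$ and $A'$ are scattered regions and $A'$ has $l\ge3$ atoms, then their local matrix has at most $16\binom l3+6l$ distinct rows.*

The idea is to make the atoms of $A$ round, so that each is given by three real parameters. In the next two lemmas, $K_1,\dots,K_l$ are pairwise disjoint nonempty compact connected semi-algebraic subsets of $S^2$, and $d_j(P)$ is the spherical distance from $P$ to $K_j$. The first lemma uses arguments familiar from Voronoi diagrams (cf. [12]).

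**Lemma 3.** *For distinct $i,j,h$, the set $\{d_i=d_j\}$ is a simple closed curve, and the set $\{d_i=d_j=d_h\}$ has at most two points.*

*Proof.* Suppose $d_i(P)\le d_j(P)$. Let $Q\in K_i$ be nearest to $P$, and let $Z\ne P$ lie on a shortest arc from $P$ to $Q$. We claim that $d_i(Z)<d_j(Z)$. Otherwise, for $Q'\in K_j$ nearest to $Z$,
$$d_j(P)\le|PZ|+|ZQ'|\le|PZ|+|ZQ|=d_i(P)\le d_j(P).$$
The path from $P$ through $Z$ to $Q'$ is then a shortest arc with the same initial segment and the same length as the arc to $Q$. This gives $Q=Q'$, a contradiction.

It follows that $U=\{d_i<d_j\}$ and $V=\{d_j<d_i\}$ are connected, and that every point of $B=\{d_i=d_j\}$ lies in the closure of both. The set $B$ is compact and semi-algebraic with empty interior, so it is a finite graph. Its complement has two components, so it contains a cycle, which separates $U$ from $V$. A point off this cycle cannot lie in both closures. Hence $B$ is the cycle.

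Now consider the three open sets on which one of $d_i,d_j,d_h$ is strictly smaller than the other two. They are disjoint, and connected by the claim. The claim also shows that each point of $\{d_i=d_j=d_h\}$ is reached by an arc from each of them. Three such points would give an embedding of $K_{3,3}$ in the sphere. ∎

The *sign vector* of $(P,r)\in S^2\times\mathbb R$ has the sign of $r-d_j(P)$ in position $j$.

**Lemma 4.** *Let $l\ge3$. The numbers of sign vectors with no zero, one zero and two zeros are at most the first three numbers in (1). At most $2\binom l3$ points $(P,r)$ have three or more zeros.*

*Proof.* The last statement follows from Lemma 3. For the others, we count the connected components of each set on which the zero positions are prescribed, since the sign vector is constant on such a component.

*Two zeros.* The closed curve $\{d_i=d_j\}$ is cut by the other indices at no more than $2(l-2)$ points. This gives at most $\binom l2\cdot2(l-2)=6\binom l3$ sign vectors.

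*One zero.* The graph $H_j$ of $d_j$ is a sphere. The other graphs meet it in simple closed curves, any two of which have at most two common points. Insert these curves one at a time. For $s\ge2$, the $s$th curve is cut by the earlier ones into at most $2(s-1)$ pieces, and each piece increases the number of components by at most one. So $s\ge1$ curves leave at most $s^2-s+2$ components. Taking $s=l-1$ and summing over $j$ gives $6\binom l3+2l$.

*No zero.* Remove $H_1,H_2,\dots$ from $S^2\times\mathbb R$ one at a time. The first leaves two components. The graph $H_{s+1}$ is cut by the earlier ones into at most $s^2-s+2$ connected pieces. Each piece borders one component from above and one from below, so it increases the number of components by at most one. The total is at most
$$2+\sum_{s=1}^{l-1}(s^2-s+2)=2\binom l3+2l.\qquad∎$$

*Proof of Theorem 2.* By Proposition 2, we may assume that the atoms of $A$ are spherical caps. Let $K_j$ be the $j$th atom of $A'$, and give each cap the sign vector of its centre and radius. The sign in position $j$ is negative for DC, zero for EC, and positive when the interiors meet. There are three kinds of cap.

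- A cap properly contained in some $K_j$ has one of the $2l$ inner rows.
- A cap containing some $K_j$ is the only cap that meets $K_j$. No other cap has its sign vector.
- Every other cap has a row over DC, EC and PO, which is determined by its sign vector.

So the number of rows exceeds the number of sign vectors by at most $2l$. Lemma 4 completes the proof. ∎

**Corollary 1.** *Finitely many semi-algebraic simple regions with pairwise disjoint boundaries have at most $2\binom m3+2m$ distinct traces on $m\ge1$ pairwise disjoint compact connected semi-algebraic sets.*

*Proof.* For $m\le2$ the bound is $2^m$. Otherwise, make the simple regions caps by Proposition 2. A slight increase of the radius of a cap preserves its trace and removes all zeros from its sign vector. Now apply Lemma 4. ∎

### 4.2. The Cubic Theorem

In general, the atoms of a region may be nested and may share boundary points and arcs.

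**Theorem 3.** *If $A$ and $A'$ are bounded semi-algebraic regions and $A'$ has $l$ atoms, then their local matrix has $O(l^3)$ distinct rows, with an absolute implied constant.*

*Proof.* The relation $M(a,b)$ between simple regions is determined by five conditions: whether $a$ meets the interior, the boundary, and the exterior of $b$, whether $b\subseteq a$, and whether $b\subseteq a^\circ$. Each is preserved when $a$ grows.

By Proposition 1(1), the atoms of $A$ that contain a fixed atom of $A'$ form a chain. Along this chain each entry of the row changes at most five times. So the atoms of $A$ that contain some atom of $A'$ contribute at most $l(5l+1)$ rows.

The row of any other atom is determined by its trace on the cells of $A'$, so it remains to count these traces. Choose a point in each nonempty intersection of an atom of $A$ with a cell of $A'$. In each cell $\sigma$, take a nonempty compact connected semi-algebraic set containing the chosen points of $\sigma$, and let $K_\sigma$ be its closed $\delta$-neighbourhood. For small $\delta>0$, the sets $K_\sigma$ are pairwise disjoint, and an atom $a$ meets $\sigma$ iff $a^\circ$ meets $K_\sigma$.

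Working upwards from the minimal atoms, replace each $a$ by a polygonal simple region $a^-\subset a^\circ$ that meets the same sets $K_\sigma$ as $a^\circ$ and has in its interior the replacements of all smaller atoms. By Proposition 1(1), the regions $a^-$ have pairwise disjoint boundaries. Corollary 1, with $m\le4l+1$, bounds the number of traces by $O(l^3)$. ∎

## 5. The Number of Local Matrices

The optimal worst-case length of an encoding of $k\times l$ local matrices is $\log N(k,l)$, up to rounding. We first fix $l$, and then let both parameters grow.

### 5.1. A Fixed Number of Columns

**Theorem 4.** *Fix $l\ge3$, and put $t=2\binom l3$ and $\lambda=14\binom l3+6l$. As $k\to\infty$,*
$$N_s(k,l)=\Theta(k^t\lambda^k),$$
*with implied constants depending on $l$. Moreover, $N_s(k,l)\ge\lambda^k$ for every $k\ge1$.*

*Proof.* By (1), the inner rows and the sign vectors of cubics with at most two zeros give $\lambda$ rows in all. Each of these sign vectors comes from infinitely many cubics with leading coefficient $\pm1$: factor out the prescribed zeros and perturb the constant term of the quotient. By Lemma 2, every sequence of these rows is a local matrix, so $N_s(k,l)\ge\lambda^k$. We may also insert the $t$ cubics $\pm(x-i)(x-j)(x-h)$, $1\le i<j<h\le l$, at any $t$ positions. This gives at least $\binom kt\lambda^{k-t}$ matrices.

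For the upper bound, use Lemma 4 and the proof of Theorem 2. Suppose no atom of $A$ contains an atom of $A'$. Then all but at most $t$ rows come from a set of at most $\lambda$ rows, and the number of possible sets depends only on $l$. There are $O(k^t\lambda^k)$ such matrices.

Otherwise, some $b_j$ lies in an atom of $A$, and the two inner rows for $b_j$ cannot occur. At most $l$ atoms of $A$ contain an atom of $A'$. The same count gives $O(k^{t+l}(\lambda-2)^k)$ matrices, which is negligible. ∎

### 5.2. The Compression Theorem

**Theorem 5.** *Let $3\le l\le k$. The following bounds hold with absolute constants, both for $N$ and for $N_s$.*

1. *If $k\ge l^4$, then $\log N(k,l)=k\,(3\log l+O(1))$.*
2. *If $k\ge l^3$, then $\log N(k,l)=\Theta(k\log l)$.*
3. *If $k\le l^3$, then $\log N(k,l)$ is $\Omega(k^{5/6}l^{1/2})$ and $O((kl)^{3/4}\log^2l)$.*

For the upper bounds we pass from regions to arcs. Take $k$ pairwise disjoint *red* and $l$ pairwise disjoint *blue* polygonal arcs in general position. We call the 0/1 matrix recording which red arcs meet which blue arcs an *arc matrix*. We use repeatedly that removing finitely many disjoint polygonal trees contained in a connected open set leaves it connected.

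**Lemma 5.** *The intersection matrix of two finite families, each consisting of pairwise disjoint nonempty path-connected plane sets, is an arc matrix.*

*Proof.* Choose a point in each nonempty intersection, and shrink every set to a compact connected subset containing its chosen points. Small open neighbourhoods of these subsets are disjoint within each family and have the same intersection matrix. At each chosen point, draw a short red segment crossing a short blue one. Within each neighbourhood, link the segments of its colour into one polygonal arc, taking any short arc if there are none. ∎

In the rest of this section, traces are taken on the blue arcs. A *bundle* between distinct blue arcs $x,y$ is a family of pairwise disjoint arcs from $x$ to $y$ that meet $x\cup y$ only at their ends. Its members cut the annulus $S^2\setminus(x\cup y)$ into cyclically ordered strips. Any other blue arc is a connected subset of this annulus. Hence

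$(**)$ the members of a bundle that meet a given blue arc form a cyclic interval.

In particular, the traces of a bundle with at most $k$ members can be encoded in $O(l\log(k+1))$ bits.

**Lemma 6.** *A $k\times l$ arc matrix can be encoded in $O((k+l^3)\log(k+l))$ bits. The same holds with $k$ and $l$ exchanged.*

*Proof.* Traces with at most one element are written out. Replace every other red arc by a minimal subarc with the same trace. By minimality, its ends lie on two different blue arcs, which it meets nowhere else. These subarcs form fewer than $l^2$ bundles. Encode each bundle by $(**)$, and record for each red arc its bundle and its position there. The second statement follows by exchanging the colours. ∎

**Lemma 7.** *If $2\le l\le k\le l^3$, then a $k\times l$ arc matrix can be encoded in $O((kl)^{3/4}\log^2l)$ bits.*

*Proof.* We place each red arc between a shorter and a longer arc, both belonging to bundles whose ends lie in a small sample of blue arcs. These bundles will determine most entries.

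Add four auxiliary blue arcs, two meeting every red arc and two meeting none. This changes only the constants, and we write $l$ for the new number of blue arcs. Put $r=(k^3/l)^{1/8}$, so that $1\le r\le l$.

*Step 1: candidate arcs.* Orient each red arc $\rho$. For a blue arc $y$ that it meets, walk along $\rho$ to its first point on $y$. For another blue arc $x$ met on the way, walk back from there to the first point on $x$. The part covered by the backward walk is the *short candidate* $\alpha(\rho,x,y)$.

Next, extend all red arcs forwards, keeping them disjoint, until each meets every blue arc. Then do the following separately for each blue arc $u$. Take the original red arcs that miss $u$, and cut their extensions at their first points on $u$. Together with $u$ they form a tree. We can therefore extend them backwards, keeping them disjoint and off $u$, until each meets every other blue arc. For $v\ne u$, the *long candidate* $\omega(\rho,u,v)$ is the part of the resulting arc from $u$ to its first point on $v$.

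Let $\mathcal T$ consist of the traces of the short candidates, and the traces of the long candidates with $u$ and $v$ deleted. Then $|\mathcal T|\le2kl^2$.

*Step 2: the sample.* Select each blue arc independently with probability $r/l$, and add the four auxiliary arcs. Call the result $\Sigma$. Two sets that differ in more than $D$ elements agree on $\Sigma$ with probability at most $e^{-Dr/l}$. By the union bound and Markov's inequality, there are $D=O((l/r)\log l)$ and a choice of $\Sigma$ such that $|\Sigma|=O(r)$ and

> any two members of $\mathcal T$ that agree on $\Sigma$ differ in at most $D$ elements.

Fix this $\Sigma$. Let $\rho$ be a red arc, with trace $T_\rho$, and put $S=T_\rho\cap\Sigma$. Both $S$ and $\Sigma\setminus S$ have at least two elements.

Let $y$ be the last member of $S$ to make its first appearance along $\rho$. Let $x$ be the last to make its first appearance on the backward walk from that point. The trace $I_\rho$ of $\alpha(\rho,x,y)$ contains $S$.

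Let $u$ be the first member of $\Sigma\setminus S$ met by the forward extension of $\rho$. Let $v$ be the first member of $\Sigma\setminus S$ met by the backward extension constructed for $u$. Then $\omega(\rho,u,v)$ contains $\rho$. Write $O_\rho$ for its trace with $u,v$ deleted. We have
$$I_\rho\subseteq T_\rho\subseteq O_\rho,\qquad I_\rho\cap\Sigma=O_\rho\cap\Sigma=S. \tag{2}$$

The chosen short candidates with the same ordered pair of ends form a bundle, and so do the chosen long candidates. There are $O(r^2)$ bundles. By $(**)$, we can encode $\Sigma$, these bundles, and all the sets $I_\rho,O_\rho$ in $O((r^2l+k)\log l)$ bits.

*Step 3: the remaining entries.* By $(**)$, each blue arc enters or leaves the trace at most twice as we go around a bundle. Cut the cyclic order at one place, and wherever a member of $\Sigma$ enters or leaves. Then cut it greedily at no more than $2r$ further places, so that at most $l/r$ changes occur inside each resulting *block*. There are $O(r^3)$ blocks in all. Each red arc $\rho$ is represented in two of them, once by $I_\rho$ and once by $O_\rho$.

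For each set $S$ that occurs in (2), let $R_S$ be the set $I_\rho$ of the first red arc with this $S$. All sets in a block $B$ have the same intersection $S$ with $\Sigma$. Let $X_B$ consist of the blue arcs on which some set in $B$ differs from $R_S$. One set in $B$ differs from $R_S$ in at most $D$ elements, and at most $l/r$ changes occur within $B$. So
$$|X_B|\le D+l/r=O((l/r)\log l).$$
The blocks and the sets $X_B$ can be computed from the data already encoded.

Suppose $\rho$ is represented in blocks $B$ and $B'$. Outside $X_B\cup X_{B'}$, both $I_\rho$ and $O_\rho$ agree with $R_S$, and by (2) so does $T_\rho$. It therefore suffices to encode, for each block $B$, the submatrix on its red arcs and the columns $X_B$.

Split the rows of each block into groups of at most $s=\lceil(l/r)^{1/3}\rceil$. This gives $O(r^3+k/s)$ groups. By the second form of Lemma 6, each costs $O((|X_B|+s^3)\log l)=O((l/r)\log^2l)$ bits. The total length, including Step 2, is
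$$O\big((r^2l+k(l/r)^{2/3})\log^2l\big)=O\big((kl)^{3/4}\log^2l\big).\qquad∎$$

*Proof of Theorem 5.* As $N_s\le N$, we prove the upper bounds for $N$ and the lower bounds for $N_s$.

Suppose $k\ge l^4$. By Theorem 3, the distinct rows can be listed in $O(l^4)=O(k)$ bits. Each row is then named in $3\log l+O(1)$ bits.

Suppose $k\le l^4$. The local matrix is determined by the two tables of Proposition 1(2), which cost $O(k\log l)$ bits, and by the intersection matrix of the cells of $A$ and $A'$. By Lemma 5 the latter is an arc matrix, which we pad to size $(4k+1)\times(4l+1)$. Lemma 6 gives the upper bound in (2). Lemma 7 gives the one in (3), where $k\le(kl)^{3/4}$.

The lower bounds in (1) and (2) follow from $N_s(k,l)\ge\lambda^k$. For (3), we use Elekes's grid of parabolas [8]. Put
$$C=\lfloor(k/l)^{1/2}\rfloor,\qquad T=\lfloor\tfrac12(l^3/k)^{1/6}\rfloor.$$
If $T=0$, then $k^{5/6}l^{1/2}\le2k$ and the bound $\lambda^k$ suffices. Otherwise, take the polynomials $a+bx+cx^2$ with integer coefficients $1\le a\le CT^2$, $1\le b\le CT$ and $1\le c\le C$, and the integer points of $[1,T]\times[1,3CT^2]$.

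There are $C^3T^3\le k$ polynomials and $3CT^3\le l$ points. Each graph passes through $T$ of the points. Lemma 1 gives a local matrix with $C^3T^4=\Omega(k^{5/6}l^{1/2})$ entries EC, any subset of which can be changed to DC. After adding distant atoms to reach size $k\times l$, we obtain $2^{C^3T^4}$ different matrices. ∎

## 6. Further Discussion and Related Works

### 6.1. Relations between Complex Regions

Egenhofer, Clementini and Di Felice [6] described the relation between two regions with holes through the relations between their constituent simple regions, and removed entries that can be inferred from the others. Vasardani and Egenhofer [17, 18] studied such relations for two single-holed regions, and for a multi-holed region and a hole-free one. Our results concern the case where both regions have many atoms.

The restrictions in Theorems 2–5 cannot be derived from the RCC8 composition table. If the $a_i$ and $b_j$ may be disconnected, then all $3^{kl}$ matrices over DC, EC and PO are realized with both families pairwise disjoint: use a separate pair of small disks for each entry. The savings come from the connectedness of atoms in the plane.

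Our lower bounds concern the storage of the local matrix itself. The single 9-intersection relation derived from it takes only a constant number of bits.

### 6.2. Bipartite String Graphs

A *string graph* is the intersection graph of a family of plane curves. Keszegh and Pálvölgyi [11] turned point–line incidences into $\Omega(n^{4/3})$ tangencies between two families of $n$ disjoint curves. This is the closest predecessor of Lemma 1, which replaces lines by parabolas. For $k=l^\beta$ with $1<\beta<3$, the resulting bound $k^{5/6}l^{1/2}$ is polynomially larger than the order $(kl)^{2/3}+k$ obtainable from lines.

Fox, Pach and Suk [9] note that the construction of [11] yields $2^{\Omega(n^{4/3})}$ bipartite string graphs, and prove an upper bound of $2^{O(n\log^2n)}$ when the curves are $x$-monotone. For arbitrary curves, the best earlier upper bound we know of is $2^{O(n^{7/4}\log n)}$, from the general count of set systems of VC-dimension 4 (cf. [9]).

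**Corollary 2.** *There are $2^{O(n^{3/2}\log^2n)}$ labelled bipartite string graphs on $n$ vertices.*

*Proof.* Choose the bipartition, pad both sides to size $n$, and apply Lemmas 5 and 7. ∎

### 6.3. Pseudo-Disk Hypergraphs

Lemma 4 is the classical count of the faces of an arrangement of spheres, applied to distance functions. Related bounds are known for higher-order abstract Voronoi diagrams [3], and for the traces of pseudo-disks on points [4].

For the traces of pseudo-disks on $l$ other pseudo-disks, Aronov et al. [1] and, for two unrelated families, Keszegh [10] proved that $O(s^3l)$ traces have size at most $s$. This gives $O(l^4)$ traces in all. Keszegh remarks that the bound may not be tight. Our methods give the tight bounds.

**Corollary 3.** *Let $\mathcal F$ and $\mathcal B$ be finite families of pseudo-disks, with $|\mathcal B|=l\ge1$. Suppose they are in general position, in the sense that a member of $\mathcal F$ and a member of $\mathcal B$ that meet have a common interior point. Then $\mathcal F$ has at most $2\binom l3+2l$ traces on $\mathcal B$, and this bound is attained. For $s\ge2$, only $O(s^2l)$ traces have size at most $s$.*

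*Proof.* Choose distinct points, one in each nonempty intersection of a member of $\mathcal F$ with a member of $\mathcal B$. Use each point as a terminal of both members, and apply Proposition 3 to the two families separately. The resulting curves have the same intersection matrix, which is an arc matrix by Lemma 5.

After thickening the red arcs, Corollary 1 gives the first bound. It is attained by the sign vectors without zeros in Lemma 2.

For the second bound, keep only the red arcs whose traces have size at most $s$. Call two blue arcs *adjacent* if one of these red arcs meets both, and fix such a witness for each adjacent pair. Following Clarkson and Shor [5], take any $m$ blue arcs and select each with probability $1/s$. The selected pairs whose witness meets no other selected arc form a planar graph, with at most $3m/s$ edges in expectation. An adjacent pair is an edge with probability at least $1/(es^2)$. Hence any $m$ blue arcs span $O(sm)$ adjacent pairs.

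The adjacency graph can thus be ordered so that every vertex has $O(s)$ later neighbours. It therefore has $O(sl)$ edges and $O(s^2l)$ triangles. Now form bundles as in Lemma 6. By $(**)$, the bundle between two blue arcs with $g$ common neighbours has at most $2g+1$ traces. Summing over adjacent pairs, and adding the at most $l+1$ traces of size below two, gives $O(s^2l)$. ∎

The order $s^2l$, for $s\le l$, is already attained by points and disks (see [4, 10]).

## 7. Conclusion

We have studied how far the local description of a relation between complex regions can be compressed. The local matrix of two bounded semi-algebraic regions has only cubically many distinct rows. For scattered regions and $l\ge4$, the exact maximum is $16\binom l3+6l$, and it is attained by disjoint polygons that imitate the sign patterns of cubic polynomials.

The order of the optimal encoding length is settled for $k\ge l^3$, but not for smaller $k$. For two regions with $n$ atoms each, the exponent lies between $4/3$ and $3/2$, and we have not determined it.

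## Appendix A. Proof of Proposition 1

(1) Work on the sphere, adding the point at infinity to the unbounded component. Call a connected component of $S^2\setminus\overline c$ a *gap* of the component $c$. By the description in Section 2.1, gaps are open disks bounded by simple closed curves, and these curves are exactly the boundaries of the atoms.

Let $U$ and $U'$ be gaps of $c$ and $c'$. We claim that $\partial U'$ lies in the closure of one side of $\partial U$. This is clear if $c=c'$. Otherwise $c'$ lies in a gap $G$ of $c$, so $\partial U'\subseteq\overline{c'}\subseteq\overline G$, and $G$ is equal to or disjoint from $U$.

The other open side of $\partial U$ is connected and misses $\partial U'$, so it is disjoint from one side of $\partial U'$. The two unbounded sides always meet. Hence the two atoms are nested or have disjoint interiors.

(2) Let $A$ have $n$ components. Each face or hole fills its outer atom $d_0$ near all but finitely many points of $\partial d_0$. Distinct bounded components therefore have distinct outer atoms, and $n\le k+1$.

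The boundary $\partial A$ is a finite graph whose degrees are positive and even [14, Appendix A]. Take as cells the $n$ components, the $v$ boundary points of degree at least 4, and the connected components of the rest of $\partial A$. The latter are $e$ open arcs and $q$ closed curves, say. Counting degrees gives $e\ge2v$, and Euler's formula gives $e-v+q\le n-1$. So $v+e+q\le3(n-1)$, and there are at most $4k+1$ cells.

The boundary of an atom is a simple closed curve in $\partial A$, and hence a union of cells. Since cells are connected, its interior and exterior are unions of cells too.

By (1), the sets of components contained in the atoms are pairwise nested or disjoint, so they can be encoded by a forest on $O(k)$ nodes. For each cell, we also list the components whose closures contain it. These lists have $O(k)$ entries in total. A cell lies in the interior of an atom if all its listed components lie in the atom, in the exterior if none does, and on the boundary otherwise. Thus $O(k\log(k+1))$ bits suffice. ∎
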